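# The Reach of Zeroth-Order Fine-Tuning in Reshaped Random Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

SubZero fine-tunes a language model by moving each $m\times n$ weight matrix inside a random space $\{UZV^{\mathsf T}:Z\in\mathbb R^{r\times r}\}$ that is redrawn only occasionally. Narrow matrices are first reshaped to be nearly square. We ask which losses can be attained with $K$ such spaces, and how the answer depends on the shape. Let $m\ge n$, and let $Kr^2$ be a fixed fraction of $d=mn$. If $n\gg r$ and $m\gg r^2$, we prove that the sum of these spaces is asymptotically at least as good as a uniformly random subspace of dimension $Kr^2$, for every Lipschitz loss on a ball, convex or not. For convex losses the two are equivalent, which determines the number of refreshes needed to attain a given loss. Both shape conditions are necessary for the comparison to hold at all fractions. Hence the square shape supports exactly the ranks $r=o(d^{1/4})$, aspect ratio $r$ supports $r=o(d^{1/3})$, and no matrix shape supports more.

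## 1 Introduction

Zeroth-order (ZO) methods fine-tune large language models from loss values alone and so avoid the memory cost of backpropagation [2]. Random subspace methods such as S-RGF [3] restrict the search to a few directions at a time, but a dense basis for those directions is larger than the model.

SubZero, proposed by Yu et al. [1], replaces the dense basis by two thin matrices per layer and keeps them for $F$ steps. With 20,000 steps and $F=1000$, a run sees only 20 subspaces per layer. Its total update lies in their sum, however well the optimizer is tuned. We call this sum the *reach*.

The reach depends on how the parameters are arranged in a matrix. Yu et al. reshape narrow matrices to be nearly square, and report that this raises accuracy from 74.2% to 89.1% in one prompt tuning experiment. They leave the analysis of reshaping open. We study the following question: *for which shapes is the reach as good as an unstructured random subspace of the same dimension, whatever the loss?*

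**Contributions.** Firstly, we prove a universality theorem. Suppose the short side $n$ satisfies $r\ll n\ll K$. Then the reach passes close to every bounded set that a uniformly random subspace is likely to meet. The set is arbitrary, so it can be a sublevel set of a neural network loss.

Secondly, we prove the same statement for orthogonal complements. This gives a two-sided comparison for convex losses and a threshold for the number of refreshes. The lower bound applies to every optimizer that updates only the $r\times r$ cores.

Finally, we construct convex losses showing that both shape conditions are necessary. The first explains why narrow matrices should be reshaped. The second shows that making them square goes too far once $r$ is of order $d^{1/4}$.

## 2 Related Work

**Low-Rank Zeroth-Order Fine-Tuning.** SubZero [1] and LOZO [4] have convergence guarantees for smooth losses as the number of refreshes grows. SubZero+ [5] runs Adam on the cores and retains square reshaping. Park et al. [6] show that many perturbation schemes have the same expected alignment with the Hessian. Kaya and Hashemi [7] compute the mean update of low-rank evolution strategies. These analyses concern steps and convergence rates, and do not describe the sum of the visited subspaces.

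**Training in Random Subspaces.** Li et al. [8] measure how large a random subspace must be for training to succeed. Larsen et al. [9] relate this dimension to the geometry of sublevel sets, and Cheng et al. [10] study how to predict it. For convex cones and uniformly random subspaces, the threshold is given by Amelunxen et al. [11]. We transfer such statements to SubZero.

**Universality.** Oymak and Tropp [12] prove universality for random maps with independent entries. Abbasi et al. [13] treat convex recovery from independent measurement vectors, including rank-one measurements. Montanari and Saeed [14] allow non-convex problems with independent feature vectors, on parameter sets where projections are asymptotically Gaussian. In our setting the basis vectors come in dependent groups of $r^2$, and projections onto low-rank directions are not Gaussian. For $r=1$ the basis is a Khatri–Rao matrix, whose embedding properties for linear subspaces are studied in [15, 16].

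Our proof uses soft-minimum interpolation as in [17] and the leave-one-out principle as in [18]. It also separates a localized part from a flat part, as [12] does for coordinates. Here the separation is by singular values, and leaving out one row *direction* shows that the residual has no large singular value.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. The unit Frobenius ball of $\mathbb R^{m\times n}$ is $\mathbb B$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. After transposing if necessary, $m\ge n\ge r$. Throughout,
$$
d=mn,\qquad N=Kr^2,\qquad c=\frac Nd<1,\qquad \Delta=\frac rn+\frac nK .
$$

**SubZero.** At refresh $j$, the method obtains $U_j\in\mathbb R^{m\times r}$ and $V_j\in\mathbb R^{n\times r}$ by orthonormalizing independent Gaussian matrices. Each of the next $F$ steps adds a multiple of $U_jZV_j^{\mathsf T}$ to the weights, with a fresh Gaussian core $Z$. Only the column spaces matter below, so we take $U_j,V_j$ to be independent uniformly random orthonormal frames.

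**Unstructured Subspaces.** Replacing each pair $(U_j,V_j)$ by a dense Gaussian $d\times r^2$ matrix gives the subspaces of S-RGF. The sum of $K$ of them is a uniformly random $N$-dimensional subspace of $\mathbb R^{m\times n}$, which we denote by $\mathcal H$.

## 4 Methodology

### 4.1 The Reach of a Run

After $K$ refreshes, the displacement from the pretrained weights belong to
$$
\mathcal R=\Big\{\sum_{j=1}^K U_jZ_jV_j^{\mathsf T}:\ Z_j\in\mathbb R^{r\times r}\Big\}.
$$
This holds for any step sizes, perturbation scale and refresh period, and with momentum or Adam on the cores.

We regard the loss $f$ as a function of the displacement, and rescale so that the allowed displacements form $\mathbb B$. For a subspace $\mathcal L$, define
$$
\operatorname{val}_f(\mathcal L)=\min_{W\in\mathcal L\cap\mathbb B}f(W).
$$
Reshaping preserves norms, convexity and the law of $\mathcal H$. It changes only the law of $\mathcal R$, so $\mathcal H$ is a common benchmark for all shapes.

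### 4.2 Choosing the Shape

Counting dimensions does not reveal the role of the shape. If $K\le\lfloor m/r\rfloor\lfloor n/r\rfloor$, disjoint coordinate blocks give a sum of dimension $N$. By genericity, $\dim\mathcal R=N$ almost surely.

To see what does matter, suppose that we want to increase the single entry $W_{11}$. Projecting $e_1e_1^{\mathsf T}$ onto each subspace and adding the results gives
$$
q=\sum_{j=1}^K(U_jU_j^{\mathsf T}e_1)(V_jV_j^{\mathsf T}e_1)^{\mathsf T}. \tag{1}
$$
The other entries of $q$ are unwanted noise. In $\mathcal H$, the corresponding noise has a uniformly random direction. In (1), it differs in two ways.

1. Its first column carries a fraction of about $r/n$ of its energy, which is negligible only if $n\gg r$.
2. Its rank is at most $K+1$, so it is far from a typical matrix if $K\ll n$.

The theorems below show that no further condition is needed. Since $n/K=r^2/(cm)$, balancing the two at a fixed $c$ gives the rule
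$$
m\asymp\sqrt{dr},\qquad n\asymp\sqrt{d/r}. \tag{2}
$$
Such a shape exists, for example, whenever $d$ is a power of two.

## 5 Theoretical Analysis

Let $\kappa=C_0\Delta^{1/30}/(1-c)$, where $C_0$ is a sufficiently large absolute constant. We start with the geometric statement.

**Theorem 1.** *Let $S$ be any closed subset of $\mathbb B$.*

**a)** *If $\Pr(\mathcal H\cap S\ne\emptyset)\ge1/d$, then $\mathbb E\operatorname{dist}(\mathcal R,S)\le\kappa$.*

**b)** *If $\Pr(\mathcal H^\perp\cap S\ne\emptyset)\ge1/d$, then $\mathbb E\operatorname{dist}(\mathcal R^\perp,S)\le\kappa$.*

The proof is in Appendix 7.3. Both models have exactly $N$ trainable coordinates, so there is no constant or logarithmic oversampling.

**Theorem 2.** *Let $f$ be 1-Lipschitz on $\mathbb B$.*

**a)** $\mathbb E\operatorname{val}_f(\mathcal R)\le\mathbb E\operatorname{val}_f(\mathcal H)+2\kappa$.

**b)** *If $f$ is convex, then $|\mathbb E\operatorname{val}_f(\mathcal R)-\mathbb E\operatorname{val}_f(\mathcal H)|\le2\kappa$.*

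*For an $L$-Lipschitz loss of several layers, with independent subspaces and a ball of radius $R_i$ in layer $i$, both statements hold with error $2L\sum_iR_i\kappa_i$.*

The proof is in Appendix 7.4. Convexity cannot be dropped from (b). For $f=-\|\cdot\|_{\rm op}$, the reach has value $-1$ because it contains rank-one matrices. A net argument shows that the value of $\mathcal H$ is $-\sqrt c+o(1)$ as $n\to\infty$.

For convex losses we can now count refreshes. The statistical dimension $\operatorname{sdim}(\mathcal C)$ of a closed convex cone is the expected squared norm of the projection of a standard Gaussian vector onto it.

**Corollary 1.** *Let $f$ be convex and 1-Lipschitz on $\mathbb B$, and let $\min_{\mathbb B}f\le\tau<f(0)$. Let $\mathcal C$ be the cone generated by $\{W\in\mathbb B:f(W)\le\tau\}$, and set*
$$
K_\pm=\frac{d-\operatorname{sdim}(\mathcal C)\pm\sqrt{8d\log(4d)}}{r^2}.
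$$
*If $K\ge K_+$, then $\mathbb E\operatorname{val}_f(\mathcal R)\le\tau+3\kappa$. If $K\le K_-$, then $\mathbb E\operatorname{val}_f(\mathcal R)\ge\tau-3\kappa$.*

Next we show that the two defects of (1) cannot be removed by a better choice of cores.

**Theorem 3.** *Let $n\ge2$ and*
$$
\sigma=\max\Big\{(1-c)^4\,\frac{r+2}{n+2}-\frac1n,\ \ (1-c)^2-\frac{12K}{n},\ \ 0\Big\}.
$$
*There is a convex 1-Lipschitz function $f$ on $\mathbb B$ with*
$$
\mathbb E\operatorname{val}_f(\mathcal R)-\mathbb E\operatorname{val}_f(\mathcal H)\ge\frac{\sqrt c\,\sigma^2}{16}-\frac2{\sqrt K}.
$$

Combining the upper and lower bounds answers the question of the introduction.

**Theorem 4.** *Consider a sequence of triples $(m,n,r)$ with $m\ge n\ge\max\{r,2\}$ and $r^2/d\to0$. For $c_0\in(0,1)$, take $K=\lfloor c_0d/r^2\rfloor$. The following are equivalent.*

**a)** *For every $c_0$, the supremum of $\mathbb E\operatorname{val}_f(\mathcal R)-\mathbb E\operatorname{val}_f(\mathcal H)$ over 1-Lipschitz $f$ tends to zero.*

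**b)** *For every $c_0$, the supremum of $|\mathbb E\operatorname{val}_f(\mathcal R)-\mathbb E\operatorname{val}_f(\mathcal H)|$ over convex 1-Lipschitz $f$ tends to zero.*

**c)** *$r/n\to0$ and $r^2/m\to0$.*

Both proofs are in Appendix 7.5. The product of the two ratios in (c) is $r^3/d$, so no shape works unless $r=o(d^{1/3})$. Rule (2) attains this limit.

| Shape | Ranks satisfying Theorem 4 |
|---|---|
| Fixed short side $n\ge2$, as in a LoRA factor | none |
| Square | $r=o(d^{1/4})$ |
| Aspect ratio $m/n\asymp r$ | $r=o(d^{1/3})$ |

In the last row, the bases occupy $O(r^{3/2}\sqrt d)=o(d)$ numbers.

## 6 Conclusion

We have determined when the subspaces of SubZero lose nothing, asymptotically, against unstructured ones: the short side must dominate $r$ and the long side must dominate $r^2$. The guarantee covers all Lipschitz losses and gives the required number of refreshes for convex ones.

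**Limitation.** The reach describes the best attainable update, and we do not show that ZO-SGD finds it. The exponent $1/30$ is not optimized, and the errors add across layers. In particular, the upper bounds are not informative for runs with only 20 refreshes. Rule (2) uses about $\sqrt r/2$ times the basis memory of the square shape, and we have not tested it experimentally.

## 7 Appendix

### 7.1 Setup and Basic Estimates

We use the following published facts. The first three are standard; see [19].

**(F1)** Any subset of the unit ball of a $p$-dimensional normed space has an $\epsilon$-net of at most $(1+2/\epsilon)^p$ of its own points.

**(F2)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. Each one-sided deviation of size $t$ from its mean has probability at most $e^{-t^2/(2L^2)}$. For a standard Gaussian $a\times b$ matrix with $a\ge b$, the expected extreme singular values lie in $[\sqrt a-\sqrt b,\sqrt a+\sqrt b]$.

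**(F3)** An $L$-Lipschitz function on $SO(n)$, with the Frobenius metric, deviates from its mean by $t$ with probability at most $2e^{-nt^2/(CL^2)}$.

**(F4)** [20, Theorem 1.2] Let $M=M_0+\sum_ig_iM_i$, with symmetric $p\times p$ matrices $M_i$ and independent standard Gaussians $g_i$. Let $M_{\rm free}=M_0\otimes I+\sum_iM_i\otimes(\ell_i+\ell_i^*)$, where the $\ell_i$ are the creation operators on full Fock space, so $\ell_i^*\ell_j=\delta_{ij}I$. Put $s^2=\|\sum_{i\ge1}M_i^2\|_{\rm op}$, and let $v^2$ be the spectral norm of the covariance of the entries of $M$. With probability at least $1-e^{-t^2}$, every eigenvalue of $M$ is within $C(\sqrt{sv}\,\log^{3/4}p+vt)$ of the spectrum of $M_{\rm free}$.

**(F5)** [11, Theorem I] Let $\mathcal C$ be a convex cone. If $N+\operatorname{sdim}(\mathcal C)\ge d+\sqrt{8d\log(4/\eta)}$, then $\Pr(\mathcal H\cap\mathcal C\ne\{0\})\ge1-\eta$. If $N+\operatorname{sdim}(\mathcal C)\le d-\sqrt{8d\log(4/\eta)}$, this probability is at most $\eta$.

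Theorem 1 is trivial if $\kappa\ge1$. Until the end of Appendix 7.3 we therefore assume $\kappa<1$, and set
$$
\epsilon=\Delta^{1/28},\qquad \Lambda=\log(1/\epsilon),\qquad k=\lceil\epsilon^2n\rceil,\qquad B=10/\epsilon,\qquad \delta=11\epsilon^6 .
$$
Then $\epsilon\le(1-c)/C_0$ is small, $n\ge r\epsilon^{-28}$, $K\ge n\epsilon^{-28}$, $r\le k\le2\epsilon^2n$, and $m\ge r^2$.

Write $z=(Z_1,\dots,Z_K)\in\mathbb R^N$, and define the norm
$$
|z|_4=\Big(K\sum_j\|Z_j\|^4\Big)^{1/4}.
$$
Let $Y(z)\in\mathbb R^{Kr\times n}$ stack the matrices $Z_jV_j^{\mathsf T}$, so that $\|Y(z)\|=\|z\|$. Let $G=[G_1,\dots,G_K]\in\mathbb R^{m\times Kr}$ have independent $\mathcal N(0,1/m)$ entries. We realize $\mathcal R$ as the range of
$$
Az=GY(z)=\sum_jG_jZ_jV_j^{\mathsf T}.
$$
We realize $\mathcal H$ as the range of an independent map $\Gamma:\mathbb R^N\to\mathbb R^{m\times n}$ with independent $\mathcal N(0,1/d)$ entries.

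The first lemma is where the two terms of $\Delta$ arise.

**Lemma 1.** *Let*
$$
\xi^2=\sup_{\|M\|_{\rm op}\le1}\frac1K\sum_j\Big\|V_j^{\mathsf T}MV_j-\frac{\operatorname{tr}M}{n}I_r\Big\|_{\rm op}^2 .
$$
*Then $\mathbb E\xi^2\lesssim\Delta$, and for all $z,z'$,*
$$
\Big\|Y(z)^{\mathsf T}Y(z')-\frac{\langle z,z'\rangle}{n}I_n\Big\|_*\le\xi\,|z|_4|z'|_4. \tag{3}
$$
*Moreover, with probability at least $1-\epsilon^2$,*
$$
\Big\|\sum_jV_jV_j^{\mathsf T}\Big\|_{\rm op}\le(1+4\epsilon)\frac{Kr}{n}. \tag{4}
$$

*Proof.* Fix $M$, and let $\xi_j(M)$ be the $j$th spectral norm in the definition of $\xi$. For unit $a,b\in\mathbb R^r$, the function $(V_ja)^{\mathsf T}M(V_jb)$ is 2-Lipschitz in $V_j$ and has mean $\langle a,b\rangle\operatorname{tr}M/n$. By (F3) and $1/4$-nets for $a$ and $b$,
$$
\Pr(\xi_j(M)>t)\le2\cdot9^{2r}e^{-nt^2/C}.
$$
Hence $\mathbb E\exp(n\xi_j(M)^2/C')\le e^{C'r}$ for an absolute constant $C'$. Take a $1/2$-net of the spectral unit ball with at most $5^{n^2}$ points. Independence and Jensen's inequality give
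$$
\mathbb E\max_{M\text{ in the net}}\sum_j\xi_j(M)^2\lesssim\frac{n^2+Kr}{n}=K\Delta .
$$
The square root of this sum is a seminorm in $M$, so passing to the whole ball costs a factor of four.

Pairing the matrix in (3) with $M$ gives at most $\sum_j\xi_j(M)\|Z_j\|\|Z_j'\|$. Hölder's inequality proves (3).

For a unit vector $v$, the variable $n\|V_j^{\mathsf T}v\|^2$ is distributed as the conditional mean of $g_1^2+\dots+g_r^2$ given $g/\|g\|$, where $g\sim\mathcal N(0,I_n)$. Its moment generating function is thus at most that of $\chi^2_r$. By Chernoff's bound, $n\sum_j\|V_j^{\mathsf T}v\|^2>(1+\epsilon)Kr$ has probability at most $e^{-\epsilon^2Kr/8}$. An $\epsilon$-net proves (4), with failure probability at most $(3/\epsilon)^ne^{-\epsilon^2Kr/8}\le\epsilon^2$. ∎

**Lemma 2.** *With probability at least $1-2\epsilon^2$, the smallest singular value of $A$ is at least $(1-c)/9$.*

*Proof.* Condition on frames $V_j$ satisfying (4), and write $A=\sum_ig_iA_i$. The coefficients $A_i$ are orthogonal in the Frobenius inner product and satisfy
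$$
\|A_i\|^2=\frac rm\le m^{-1/2},\qquad \sum_iA_i^{\mathsf T}A_i=I,\qquad\Big\|\sum_iA_iA_i^{\mathsf T}\Big\|_{\rm op}\le(1+4\epsilon)c .
$$
The operator $\sum_iA_i\otimes\ell_i$ is an isometry, while $\sum_iA_i\otimes\ell_i^*$ has norm at most $\sqrt{(1+4\epsilon)c}$. Their sum $A_{\rm free}$ is therefore bounded below by $b=(1-c)/3$.

Let $M=\begin{pmatrix}I&A\\A^{\mathsf T}&0\end{pmatrix}$. By the Schur complement, $M_{\rm free}-\lambda$ is invertible whenever $\lambda\ne1$ and $A_{\rm free}^*A_{\rm free}+\lambda(1-\lambda)$ is invertible. This includes all $|\lambda|\le b^2/4$.

Apply (F4) with $t^2=\log m$. Here $s^2\le2$ and $v^2\le2m^{-1/2}$, so the error is at most $Cm^{-1/8}\log m\lesssim\epsilon^3$, which is below $b^2/8$. With probability at least $1-1/m$, no eigenvalue of $M$ lies in $[-b^2/8,b^2/8]$. Each singular value $a$ of $A$ produces the eigenvalue $(1-\sqrt{1+4a^2})/2\in[-a^2,0]$. Thus $a\ge b/\sqrt8$. ∎

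### 7.2 Comparing Gaussian Minima

Let $\Omega$ be a finite set with $\log|\Omega|\lesssim\Lambda d$, and let $a_\omega$ be real numbers. Let $(X^0_\omega)$ and $(X^1_\omega)$ be two independent, jointly Gaussian families of vectors with the same means $\mu_\omega$. We seek conditions under which
$$
\Big|\mathbb E\min_\omega\big(a_\omega+\|X^1_\omega\|^2\big)-\mathbb E\min_\omega\big(a_\omega+\|X^0_\omega\|^2\big)\Big|\lesssim\epsilon^2\Lambda. \tag{5}
$$
For $t\in[0,1]$ and $\beta>0$, define
$$
X_\omega=\mu_\omega+\sqrt{1-t}\,(X^0_\omega-\mu_\omega)+\sqrt t\,(X^1_\omega-\mu_\omega),
$$
and let $p_\omega\propto\exp(-\beta(a_\omega+\|X_\omega\|^2))$ be probability weights. Put
$$
D_{\omega\omega'}=\operatorname{Cov}(X^1_\omega,X^1_{\omega'})-\operatorname{Cov}(X^0_\omega,X^0_{\omega'}).
$$

**Lemma 3.** *Inequality (5) holds if some norm $\nu$ satisfies, for all $\omega,\omega',X,X',t,\beta$,*
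$$
|\operatorname{tr}D_{\omega\omega}|\le\delta,\qquad|\langle X,D_{\omega\omega'}X'\rangle|\le\frac\delta d\,\nu(X)\nu(X'), \tag{6}
$$
$$
\mathbb E\sum_\omega p_\omega\nu(X_\omega)^2\lesssim B^2+\frac d\beta. \tag{7}
$$

*Proof.* The soft minimum $\Phi=-\beta^{-1}\log\sum_\omega e^{-\beta(a_\omega+\|X_\omega\|^2)}$ is within $\beta^{-1}\log|\Omega|$ of the minimum. Gaussian integration by parts gives
$$
\frac{\mathrm d}{\mathrm dt}\mathbb E\Phi=\mathbb E\Big[\sum_\omega p_\omega\operatorname{tr}D_{\omega\omega}-2\beta\sum_{\omega,\omega'}(p_\omega\mathbf 1_{\omega=\omega'}-p_\omega p_{\omega'})\langle X_\omega,D_{\omega\omega'}X_{\omega'}\rangle\Big].
$$
By (6) and (7), its absolute value is at most $C(\delta+\beta B^2\delta/d)$. The left side of (5) is thus at most $C(\Lambda d/\beta+\delta+\beta B^2\delta/d)$. Taking $\beta=d/\epsilon^2$ proves the claim. ∎

To verify (7), we leave out part of the residual. For an orthogonal projector $P$, define $p^P_\omega$ as above with $(I-P)X_\omega$ in place of $X_\omega$. Let $M_P=\sum_\omega p^P_\omega\|PX_\omega\|^2$. By Jensen's inequality,
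$$
\sum_\omega p_\omega e^{\beta\|PX_\omega\|^2}=\Big(\sum_\omega p^P_\omega e^{-\beta\|PX_\omega\|^2}\Big)^{-1}\le e^{\beta M_P}. \tag{8}
$$

**Lemma 4.** *Let $X^i_\omega=G^iY^i_\omega-x_\omega\in\mathbb R^{m'\times n}$ for $i=0,1$, where $m'\le m$ and $G^i$ has independent $\mathcal N(0,1/m)$ entries. Suppose that $Y^0_\omega,Y^1_\omega,x_\omega$ are deterministic with spectral norm at most $B/\sqrt n$, and that*
$$
\|(Y^1_\omega)^{\mathsf T}Y^1_{\omega'}-(Y^0_\omega)^{\mathsf T}Y^0_{\omega'}\|_*\le\delta\qquad\text{for all }\omega,\omega'.
$$
*Then (5) holds.*

*Proof.* Take $\nu(X)=\sqrt n\|X\|_{\rm op}$. Distinct rows are independent. Within each row, the covariance difference is $1/m$ times the displayed matrix. This gives (6).

Write $X_\omega=\bar GY_\omega-x_\omega$, where $\bar G=[G^0,G^1]$ and $Y_\omega$ stacks $\sqrt{1-t}\,Y^0_\omega$ and $\sqrt t\,Y^1_\omega$. Then $\|Y_\omega\|_{\rm op}\le B/\sqrt n$.

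Let $u$ range over a $1/2$-net of the unit sphere of $\mathbb R^{m'}$, with at most $5^m$ points. Apply (8) to $PX=uu^{\mathsf T}X$, and write $p^u,M_u$ for the resulting quantities. Since $\|X\|_{\rm op}\le2\max_u\|u^{\mathsf T}X\|$, Jensen's inequality gives
$$
\sum_\omega p_\omega\|X_\omega\|_{\rm op}^2\le\frac4\beta\log\sum_ue^{\beta M_u}\le4\max_uM_u+\frac{4m\log5}{\beta}.
$$
The weights $p^u$ are independent of the standard Gaussian vector $g_u=\sqrt m\,\bar G^{\mathsf T}u$. With $\Sigma_u=\sum_\omega p^u_\omega Y_\omega Y_\omega^{\mathsf T}$,
$$
M_u\le\frac{2B^2}n+\frac2m\,g_u^{\mathsf T}\Sigma_ug_u .
$$
We have $\|\Sigma_u\|_{\rm op}\le B^2/n$ and $\operatorname{tr}\Sigma_u\le B^2$. Hence $\mathbb E\exp(n\,g_u^{\mathsf T}\Sigma_ug_u/(4B^2))\le e^{n/2}$, and
$$
\mathbb E\max_ug_u^{\mathsf T}\Sigma_ug_u\le\frac{4B^2}{n}\Big(m\log5+\frac n2\Big)\le\frac{9B^2m}{n}.
$$
Thus $\mathbb E\max_uM_u\le20B^2/n$, which proves (7). ∎

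**Lemma 5.** *Fix frames $V_j$ with $\xi\le\epsilon^{13}$, and fix $h\in\mathbb R^N$ with $|h|_4\le B$. Let $\|x_\omega\|\le1$ and $\|x_\omega\|_{\rm op}\le B/\sqrt n$. Then (5) holds for $X^1_\omega=h+A^{\mathsf T}x_\omega$ and $X^0_\omega=h+\Gamma^{\mathsf T}x_\omega$.*

*Proof.* Take $\nu=|\cdot|_4$. Block $j$ of $A^{\mathsf T}x$ is $G_j^{\mathsf T}xV_j$. All rows of all blocks are independent, and the covariance difference for a row of block $j$ is
$$
D_j=\frac1m\Big(V_j^{\mathsf T}x_\omega^{\mathsf T}x_{\omega'}V_j-\frac{\langle x_\omega,x_{\omega'}\rangle}{n}I_r\Big).
$$
By the definition of $\xi$, we have $(K^{-1}\sum_j\|D_j\|_{\rm op}^2)^{1/2}\le B^2\xi/d\le\delta/d$. Hölder's inequality and $Kr^2\le d$ give (6).

Let $P$ project onto block $j$. By (8) and the inequality $(s_+)^2\le e^s$,
$$
\sum_\omega p_\omega\|PX_\omega\|^4\le2M_P^2+2/\beta^2 .
$$
The weights $p^P$ are independent of block $j$. That block is Gaussian with mean $h_j$ and total variance at most $B^2r^2/d\le B^2/K$. Jensen's inequality gives $\mathbb EM_P^2\lesssim\|h_j\|^4+B^4/K^2$. Summing over $j$,
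$$
\mathbb E\sum_\omega p_\omega|X_\omega|_4^4\lesssim B^4+K^2/\beta^2 .
$$
Since $K\le d$, this implies (7). ∎

### 7.3 Proof of Theorem 1

Lemmas 4 and 5 need targets with small spectral norm. We first show that the large singular components of the target can be fixed in advance.

**Lemma 6.** *For a closed set $S\subseteq\mathbb B$, there are at most $e^{C\epsilon^2\Lambda d}$ triples $(Q,y,\mathcal X)$ with the following properties.*

1. *$Q$ is an orthogonal projector of rank $k$ on $\mathbb R^m$, and $y=Qy\in\mathbb B$.*
2. *$\mathcal X\subseteq\mathbb B$ is nonempty and compact. Each $x\in\mathcal X$ satisfies $Qx=0$, $\|x\|_{\rm op}\le1/(\epsilon\sqrt n)$ and $\operatorname{dist}(y+x,S)\le3\epsilon$.*
3. *Every point of $S$ is within $3\epsilon$ of $y+\mathcal X$ for some triple.*

*Proof.* Take a spectral $\epsilon$-net of the orthonormal $m\times k$ frames $O$, and a Frobenius $\epsilon$-net of the $k\times n$ matrices $M$ with $\|M\|\le1$. There are at most $(3/\epsilon)^{2km}$ pairs. For each, put $Q=OO^{\mathsf T}$ and $y=OM$. Let $\mathcal X$ consist of all $x\in\mathbb B$ satisfying the conditions in item 2, and discard the pair if this set is empty.

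Split the singular value decomposition of $W\in S$ after $k$ terms, as $W=O_*M_*+x_*$. Then $O_*^{\mathsf T}x_*=0$ and $\|x_*\|_{\rm op}\le k^{-1/2}$. For the nearest net points, $\|O_*M_*-y\|\le2\epsilon$ and $\|Qx_*\|=\|(O-O_*)^{\mathsf T}x_*\|\le\epsilon$. Thus $x=(I-Q)x_*$ belongs to $\mathcal X$, and $\|W-y-x\|\le3\epsilon$. ∎

**Step 1: Fixing the low-rank part.** By (F2), all singular values of $\Gamma$ lie in $[(1-c)/4,3]$ with probability at least $1-1/(2d)$.

For part (a), replace $S$ by $(1-c)S/4$. Then, with probability at least $1/(2d)$, some $\|z\|\le1$ has $\Gamma z\in S$. For part (b), leave $S$ unchanged. For each triple of Lemma 6, define
$$
T=\min_{\|z\|\le1,\ x\in\mathcal X}\|\Gamma z-y-x\|\quad\text{in (a)},\qquad T=\min_{x\in\mathcal X}\|\Gamma^{\mathsf T}(y+x)\|\quad\text{in (b)}.
$$
By the pigeonhole principle, some deterministic triple has $\Pr(T\le9\epsilon)\ge e^{-C\epsilon^2\Lambda d}$. The function $T$ is $2/\sqrt d$-Lipschitz in the underlying standard Gaussians. For this triple, (F2) gives
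$$
\mathbb ET^2\lesssim\epsilon^2\Lambda. \tag{9}
$$
Fix the triple and put $J=I-Q$. Write $y=\|y\|\hat y$, where $\hat y=Q\hat y$ has norm one.

**Step 2: The cores that produce $y$.** Define $z^0=A^{\mathsf T}\hat y/\sqrt c$. It is measurable with respect to the $\sigma$-field $\mathcal F$ generated by $QG$ and the $V_j$, and $JG$ is independent of $\mathcal F$.

The blocks $Z^0_j=G_j^{\mathsf T}\hat yV_j/\sqrt c$ are independent. Gaussian and spherical moments give $\mathbb E\|Z^0_j\|^2=1/K$ and $\mathbb E\|Z^0_j\|^4\le9/K^2$. Hence
$$
\mathbb E|z^0|_4^4\le9,\qquad\mathbb E(\|z^0\|-1)^2\le9/K. \tag{10}
$$
Also, $QAz^0=c^{-1/2}\sum_jQG_jG_j^{\mathsf T}\hat yV_jV_j^{\mathsf T}$ is a sum of independent terms with total mean $\sqrt c\,\hat y$. Since $\mathbb E(QG_jG_j^{\mathsf T}Q)^2=r(r+k+1)Q/m^2$,
$$
\mathbb E\|QAz^0-\sqrt c\,\hat y\|^2\le\frac{r+k+1}{m}\lesssim\epsilon^2. \tag{11}
$$
Let $\mathcal E\in\mathcal F$ be the event on which (4) holds, $\xi\le\epsilon^{13}$, $|z^0|_4\le\epsilon^{-1/2}$ and $\|z^0\|\le2$. By Lemma 1, (10) and Markov's inequality, $\Pr(\mathcal E^c)\lesssim\epsilon^2$.

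**Step 3: Proof of (b).** Define $\Psi(h)=(\mathbb E\min_{x\in\mathcal X}\|h+\Gamma^{\mathsf T}x\|^2)^{1/2}$. This function is 1-Lipschitz and depends only on $\|h\|$.

Since $y\perp\mathcal X$, the vector $\Gamma^{\mathsf T}y$ is independent of $(\Gamma^{\mathsf T}x)_{x\in\mathcal X}$. So (9) says that $\mathbb E\Psi(\Gamma^{\mathsf T}y)^2\lesssim\epsilon^2\Lambda$. By (F2) and (10), both $\|\Gamma^{\mathsf T}y\|$ and $\|A^{\mathsf T}y\|$ are within $C\epsilon$ of $\sqrt c\|y\|$ in $L^2$. Therefore $\mathbb E\Psi(A^{\mathsf T}y)^2\lesssim\epsilon^2\Lambda$.

Condition on $\mathcal F$ in $\mathcal E$. For $x\in\mathcal X$, the vector $A^{\mathsf T}x$ depends on $G$ only through $JG$. We can thus apply Lemma 5 with $h=A^{\mathsf T}y$, $a_\omega=0$ and an $\epsilon$-net of $\mathcal X$. Passing to the net adds at most $\epsilon\|\Gamma\|_{\rm op}$ to the minimum norm in the unstructured model. We obtain
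$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\min_{x\in\mathcal X}\|A^{\mathsf T}(y+x)\|^2\Big]\lesssim\epsilon^2\Lambda .
$$
On the event of Lemma 2, $\operatorname{dist}(y+x,\mathcal R^\perp)\le9\|A^{\mathsf T}(y+x)\|/(1-c)$. On the exceptional events, $\operatorname{dist}(\mathcal R^\perp,S)\le1$. Hence $\mathbb E\operatorname{dist}(\mathcal R^\perp,S)\lesssim\epsilon\sqrt\Lambda/(1-c)$. Since $\epsilon\sqrt\Lambda\lesssim\Delta^{1/30}$, part (b) follows.

**Step 4: Spreading the remaining cores in (a).** The vector $\Gamma^{\mathsf T}\hat y$ is independent of $J\Gamma$, and its norm is within $C\epsilon$ of $\sqrt c$ in $L^2$. Moreover,
$$
\|\Gamma z-y-x\|^2\ge(\langle\Gamma^{\mathsf T}\hat y,z\rangle-\|y\|)^2+\|J\Gamma z-x\|^2 .
$$
By (9) and rotation invariance, every fixed unit vector $b\in\mathbb R^N$ therefore satisfies
$$
\mathbb E\min_{\|z\|\le1,\ x\in\mathcal X}\Big[(\sqrt c\langle b,z\rangle-\|y\|)^2+\|J\Gamma z-x\|^2\Big]\lesssim\epsilon^2\Lambda. \tag{12}
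$$
Let
$$
\mathcal Z=\big\{z:\|z\|\le1,\ \|Z_j\|_{\rm op}\le1/(\epsilon\sqrt{Kr})\text{ for all }j\big\},\qquad\Omega_0=[-1,1]\times\mathcal Z\times\mathcal X .
$$
For $\omega=(s,z,x)\in\Omega_0$, put $z_\omega=sz^0+z$, $x_\omega=x$ and $a_\omega=\|QAz_\omega-y\|^2$. We claim that
$$
\mathbb E\min_{\omega\in\Omega_0}\big[a_\omega+\|J\Gamma z_\omega-x_\omega\|^2\big]\lesssim\epsilon^2\Lambda. \tag{13}
$$

Given $\mathcal F$, take $b=z^0/\|z^0\|$ in (12). Write a minimizer as $(z^*,x^*)$, where $z^*=sb+tu$, $u\perp b$ is a unit vector, $|s|\le1$ and $0\le t\le1$. Rotate the domain of $\Gamma$, together with $z^*$, by an independent uniform rotation fixing $b$. This preserves the law of $\Gamma$ and makes $u$ conditionally uniform on the unit sphere of $b^\perp$.

Let $\eta$ be independent and distributed as one coordinate of a uniform unit vector in $\mathbb R^N$. Then $\zeta=\sqrt{1-\eta^2}\,u+\eta b$ is uniform on the unit sphere and independent of $\mathcal F$, with $\mathbb E\|\zeta-u\|^2\le2/N$.

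Obtain $\zeta'\in\mathcal Z$ by setting to zero every block of $\zeta$ that violates the spectral bound. By (F2), $\mathbb E\|\zeta_j\|_{\rm op}^4\lesssim r^2/N^2$. Consequently,
$$
\mathbb E\|\zeta-\zeta'\|^2\le\epsilon^2Kr\sum_jr\,\mathbb E\|\zeta_j\|_{\rm op}^4\lesssim\epsilon^2 .
$$
Choose $\omega=(s,t\zeta',x^*)$. By (10), $\mathbb E\|z_\omega-z^*\|^2\lesssim\epsilon^2$. Also,
$$
\|\Gamma(z_\omega-z^*)\|\le2\|z_\omega-z^*\|+(\|\Gamma\|_{\rm op}-2)_+(\|z^0\|+3).
$$
The right side has second moment at most $C\epsilon^2$, by (F2) and the independence of $\Gamma$ and $z^0$. With (12), this bounds the second term of (13). For the first term, write
$$
QAz_\omega-y=s(QAz^0-\sqrt c\,\hat y)+(s\sqrt c-\|y\|)\hat y+t\,QA\zeta'.
$$
The first two summands are controlled by (11) and (12). Since $\zeta'$ is independent of $\mathcal F$, the third has second moment at most $k/m\le2\epsilon^2$. This proves (13).

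**Step 5: Proof of (a).** Condition on $\mathcal F$ in $\mathcal E$. Cover $\Omega_0$ by $e^{C\Lambda d}$ compact subsets of diameter at most $\epsilon$. In each, choose a point minimizing $a_\omega$, and call the resulting set $\Omega$. The minimum in (13) taken over $\Omega$ is at most twice that over $\Omega_0$, plus $C\epsilon^2(1+\|\Gamma\|_{\rm op}^2)$.

Obtain $\widetilde Y$ from $Y(z^0)$ by lowering all singular values above $\|z^0\|/\sqrt n$ to that level. Since $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$, inequality (3) gives
$$
\|Y(z^0)-\widetilde Y\|^2\le\xi|z^0|_4^2\le\epsilon^{12}.
$$
For $\omega=(s,z,x)$, set
$$
Y^1_\omega=s\widetilde Y+Y(z),\qquad Y^0_\omega=(I_n\otimes z_\omega)/\sqrt n .
$$
We check the hypotheses of Lemma 4, identifying the range of $J$ with $\mathbb R^{m-k}$.

- By (4), $\|Y(z)\|_{\rm op}^2\le2/(\epsilon^2n)$ for $z\in\mathcal Z$. Also $\|z_\omega\|\le3$. So $Y^0_\omega,Y^1_\omega,x_\omega$ have spectral norm at most $B/\sqrt n$.
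- Since $|z_\omega|_4\le2\epsilon^{-1/2}$, inequality (3) bounds $\|Y(z_\omega)^{\mathsf T}Y(z_{\omega'})-(Y^0_\omega)^{\mathsf T}Y^0_{\omega'}\|_*$ by $4\epsilon^{12}$. Replacing both factors $Y(z_\cdot)$ by $Y^1_\cdot$ adds at most $7\epsilon^6$. The total is at most $\delta$.

The family $(G^0Y^0_\omega)$ has the law of $(J\Gamma z_\omega)$. Lemma 4 and (13) now yield
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\min_{\omega\in\Omega}\big(a_\omega+\|JGY^1_\omega-x_\omega\|^2\big)\Big]\lesssim\epsilon^2\Lambda .
$$
For every $\omega$,
$$
\|Az_\omega-y-x_\omega\|^2\le a_\omega+2\|JGY^1_\omega-x_\omega\|^2+2\|JG(Y(z^0)-\widetilde Y)\|^2 .
$$
The last squared norm does not depend on $\omega$ and has conditional mean at most $\epsilon^{12}$. We have $Az_\omega\in\mathcal R$ and $\operatorname{dist}(y+x_\omega,S)\le3\epsilon$. Outside $\mathcal E$ we use $\operatorname{dist}(\mathcal R,S)\le1$. Thus $\mathbb E\operatorname{dist}(\mathcal R,S)\lesssim\epsilon\sqrt\Lambda$. Undoing the rescaling of $S$ proves (a). ∎

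### 7.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The variable $\operatorname{val}_f(\mathcal H)$ lies in $[f(0)-1,f(0)]$. By Markov's inequality, it is at most $\tau=\mathbb E\operatorname{val}_f(\mathcal H)+2/d$ with probability at least $1/d$. Apply Theorem 1(a) to $S=\{W\in\mathbb B:f(W)\le\tau\}$. Orthogonal projection onto $\mathcal R$ maps $\mathbb B$ into itself, so $\operatorname{val}_f(\mathcal R)\le\tau+\operatorname{dist}(\mathcal R,S)$. Since $2/d\le\kappa$, part (a) follows. By Theorem 1(b), the same inequality holds for $\mathcal R^\perp$ and $\mathcal H^\perp$.

Now let $f$ be convex. The function $f^*(g)=\max_{W\in\mathbb B}[\langle g,W\rangle-f(W)]$ is 1-Lipschitz. For every subspace $\mathcal L$, the minimax theorem gives
$$
\operatorname{val}_f(\mathcal L)=\min_{W\in\mathbb B}[f(W)+\operatorname{dist}(W,\mathcal L)]=\max_{g\in\mathcal L^\perp\cap\mathbb B}\ \min_{W\in\mathbb B}[f(W)-\langle g,W\rangle]=-\operatorname{val}_{f^*}(\mathcal L^\perp).
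$$
Applying the inequality for complements to $f^*$ proves (b).

For several layers, replace one subspace at a time while conditioning on the others. Minimization over the other layers preserves both the Lipschitz constant and convexity, so the errors add. ∎

*Proof of Corollary 1.* We have $\operatorname{val}_f(\mathcal H)\le\tau$ exactly when $\mathcal H\cap\mathcal C\neq\{0\}$. Apply (F5) with $\eta=1/d$. It gives $\mathbb E\operatorname{val}_f(\mathcal H)\le\tau+1/d$ if $K\ge K_+$, and $\mathbb E\operatorname{val}_f(\mathcal H)\ge\tau-1/d$ if $K\le K_-$. Theorem 2 completes the proof. ∎

### 7.5 Proofs of Theorems 3 and 4

Let $e=e_1e_1^{\mathsf T}$ and $W^\circ=W-W_{11}e$. Let $\Pi$ be the orthogonal projector onto $\mathcal R$, and let $\Pi_j$ be the projector onto its $j$th summand. Put $p=\Pi e$, and recall from (1) that $q=\sum_j\Pi_je$.

Invariance under signed permutations of rows and columns gives $\mathbb E\Pi=c_KI$, where $c_K=\mathbb E\dim\mathcal R/d\le c$. Also $0\le c_K-c_{K-1}\le c/K$. Let $\gamma$ be uniform on the unit sphere of $e^\perp$.

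**Lemma 7.** *Let $\phi\le\|\cdot\|$ be a seminorm with $\phi(e)=0$, and let $\sigma\in[0,1]$. Suppose that*
$$
\frac1c\,\mathbb E\phi(p)^2-\mathbb E\phi(\gamma)^2\ge\sigma-\frac8{\sqrt K}.
$$
*Then the inequality of Theorem 3 holds with this $\sigma$ for some convex 1-Lipschitz function.*

*Proof.* Put $\theta=\sigma/2$, $\bar p=p/\sqrt c$ and
$$
f(W)=-W_{11}+\frac{\theta\sqrt c}{2}\phi(W)^2 .
$$
This function is convex and 2-Lipschitz on $\mathbb B$. For $W\in\mathcal R\cap\mathbb B$ we have $W_{11}=\langle p,W\rangle$, so
$$
\frac{2f(W)}{\sqrt c}=\|W-\bar p\|^2+\theta\phi(W)^2-\|W\|^2-\|\bar p\|^2\ge\frac\theta{1+\theta}\phi(\bar p)^2-1-\|\bar p\|^2 .
$$
The inequality uses $\phi(\bar p)\le\phi(W)+\|W-\bar p\|$. Since $\mathbb E\phi(\bar p)^2\le\mathbb E\|\bar p\|^2\le1$,
$$
\mathbb E\operatorname{val}_f(\mathcal R)\ge-\sqrt c+\frac{\theta\sqrt c}2\big(\mathbb E\phi(\bar p)^2-\theta\big).
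$$
The normalized projection of $e$ onto $\mathcal H$ is distributed as $\alpha e+\sqrt{1-\alpha^2}\,\gamma$, where $\alpha^2$ is a beta variable with mean $c$ and variance at most $2c/d$. Hence $\mathbb E\alpha\ge\sqrt c-\sqrt{2/K}$, and
$$
\mathbb E\operatorname{val}_f(\mathcal H)\le-\sqrt c+\sqrt{2/K}+\frac{\theta\sqrt c}2\,\mathbb E\phi(\gamma)^2 .
$$
The difference is at least $\sqrt c\,\sigma^2/8-4/\sqrt K$, so $f/2$ has the required property. ∎

*Proof of Theorem 3.* If $\sigma=0$, take $f=0$. Otherwise we exhibit a seminorm for each of the other two terms defining $\sigma$.

The entry $q_{11}$ has mean $c$ and variance at most $9c^2/K$. The entry $p_{11}\in[0,1]$ has mean $c_K$. Therefore
$$
\mathbb E[p_{11}q_{11}]\le c\,c_K+3c/\sqrt K. \tag{14}
$$

**The first column.** Let $\phi(W)=\|W^\circ e_1\|$. Then $\mathbb E\phi(\gamma)^2=(m-1)/(d-1)\le1/n$.

Put $t_j=\|V_j^{\mathsf T}e_1\|^2$ and $\lambda=(r+2)/(n+2)$, so that $\mathbb Et_j=r/n$ and $\mathbb Et_j^2=\lambda r/n$. The matrices $(\Pi_je)^\circ$ are independent and centered. Hence $\mathbb E\phi(q)^2\le K(r/m)\mathbb Et_1^2=c\lambda$.

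Define the $m\times m$ matrices $M:u\mapsto\Pi(ue_1^{\mathsf T})e_1$ and $M'=\sum_jt_jU_jU_j^{\mathsf T}$. The first columns of $p$ and $q$ are $Me_1$ and $M'e_1$. The joint law of $(M,M')$ is invariant under orthogonal conjugation, so
$$
\mathbb E\langle pe_1,qe_1\rangle=\frac1m\mathbb E\operatorname{tr}(MM')=\frac{Kr}m\,\mathbb E\big[t_K\|\Pi x\|^2\big],
$$
where $x=ue_1^{\mathsf T}$ and $u$ is the first column of $U_K$.

Let $\Pi'$ project onto the sum of the first $K-1$ subspaces. Then
$$
\|\Pi x\|^2\ge\|\Pi'x\|^2+\|\Pi_K(I-\Pi')x\|^2 .
$$
Average over those $K-1$ subspaces. By Jensen's inequality and $\|\Pi_Kx\|^2=t_K$, the right side has conditional mean at least $c_{K-1}+(1-c)^2t_K$. Thus $\mathbb E\langle pe_1,qe_1\rangle\ge c(c_{K-1}+(1-c)^2\lambda)$. Subtracting (14) gives
$$
\mathbb E\langle p^\circ e_1,q^\circ e_1\rangle\ge c\big((1-c)^2\lambda-4/\sqrt K\big).
$$
Now use $\|a\|^2\ge2s\langle a,b\rangle-s^2\|b\|^2$ with $s=(1-c)^2$. It yields
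$$
\frac1c\,\mathbb E\phi(p)^2\ge(1-c)^4\lambda-8/\sqrt K ,
$$
so Lemma 7 applies with the first term of $\sigma$.

**The rank.** Let $\phi(W)$ be the Euclidean norm of the $K+1$ largest singular values of $W^\circ$. Write $\gamma=g^\circ/\|g^\circ\|$ with $g$ standard Gaussian. By Jensen's inequality and (F2),
$$
\mathbb E\|\gamma\|_{\rm op}^2\le\frac{\mathbb E\|g\|_{\rm op}^2}{d-1}\le\frac{4m+1}{mn-1}\le\frac6n .
$$
Hence $\mathbb E\phi(\gamma)^2\le12K/n$.

Since $q\in\mathcal R$, we have $\langle p,q\rangle=q_{11}$. By (14), $\mathbb E\langle p^\circ,q^\circ\rangle\ge c(1-c-3/\sqrt K)$. Independence gives $\mathbb E\|q^\circ\|^2\le c$. The matrix $q^\circ$ has rank at most $K+1$, so $\langle p^\circ,q^\circ\rangle\le\phi(p)\|q^\circ\|$. It follows that
$$
\phi(p)^2\ge2(1-c)\langle p^\circ,q^\circ\rangle-(1-c)^2\|q^\circ\|^2 .
$$
Thus $c^{-1}\mathbb E\phi(p)^2\ge(1-c)^2-6/\sqrt K$, and Lemma 7 applies with the second term of $\sigma$. ∎

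*Proof of Theorem 4.* For fixed $c_0$, we have $K\to\infty$, $c\le c_0$ and $c\to c_0$. Under (c), $\Delta=r/n+r^2/(cm)\to0$. Theorem 2 then gives (a) and (b).

Suppose that (c) fails. Along a subsequence, either $r/n\ge a$ or $r^2/m\ge a$, for some $a\in(0,1)$.

In the first case, $\lambda=(r+2)/(n+2)$ satisfies $\lambda\ge a$ and $1/n\le2\lambda/3$. Taking $c_0=1/25$ gives $(1-c)^4\ge5/6$, and hence $\sigma\ge a/6$.

In the second case, take $c_0=a/100$. Then $K/n\le c_0m/r^2\le1/100$, and hence $\sigma\ge1/2$.

In both cases Theorem 3 gives convex losses whose gap stays bounded away from zero. So (a) and (b) both fail. ∎
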